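# A SHORT PROOF OF THE RESIDUAL BOUND FOR REFINED RITZ VECTORS OF MATRIX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochstenbach and Sleijpen bounded the residual of a refined Ritz vector of a matrix polynomial in terms of the error in the target and the angle between the search space and an eigenvector. We prove their theorem by taking norms in one identity, obtained by projecting a vector of the search space onto the eigenvector instead of the reverse. No hypothesis is added, and the denominator of the bound disappears. We also examine the sharpness of the result, and apply the identity to one Jacobi–Davidson correction near a simple eigenpair $(\lambda,x)$ with $x^*p'(\lambda)\,x\neq0$.

**AMS subject classifications.** 65F15, 65F50.

**Key words.** Matrix polynomial, refined Ritz vector, residual bound, subspace extraction, Jacobi–Davidson.

## 1. Introduction: refined Rayleigh–Ritz for the polynomial eigenvalue problem

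Let
$$p(t)=t^lA_l+\cdots+tA_1+A_0$$
have complex $n\times n$ coefficients, and let $p(\lambda)\,x=0$ with $\|x\|=1$. Here $\|\cdot\|$ is the Euclidean vector norm or the induced matrix norm. Suppose that $x$ is to be approximated from a nonzero *search space* $\mathcal U\subseteq\mathbb C^n$, with the help of a *target* $\tau\in\mathbb C$. A *refined Ritz vector* is a unit vector $\widehat u\in\mathcal U$ with
$$\|p(\tau)\,\widehat u\|\le\|p(\tau)\,u\|\qquad\text{for all unit vectors } u\in\mathcal U. \tag{1.1}$$

The size of this residual depends on the quality of $\mathcal U$ and of $\tau$. For a unit vector $u$, the angle $\angle(u,x)\in[0,\pi/2]$ is given by
$$\cos\angle(u,x)=\|xx^*u\|,\qquad \sin\angle(u,x)=\|u-xx^*u\|.$$
As usual, $\varphi=\angle(\mathcal U,x)$ is the smallest of these angles for $u\in\mathcal U$. The error in the target is weighted by
$$\mu_1=\max_{t\in[\lambda,\tau]}\|p'(t)\|,$$
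where $[\lambda,\tau]$ is the line segment in $\mathbb C$. The theorem of Hochstenbach and Sleijpen [1, Th. 5.1], which is our subject, states that for $\varphi<\pi/2$
$$\|p(\tau)\,\widehat u\|\le\frac{\mu_1\,|\tau-\lambda|+\|p(\tau)\|\sin\varphi}{\sqrt{1-\sin^2\varphi}}. \tag{1.2}$$

For the standard eigenvalue problem, refined extraction was developed by Jia [2] and analyzed by Jia and Stewart [3]; the version of (1.2) for that problem is in [4, p. 290]. Huang, Jia, and Lin [5] treat quadratic problems by a longer argument based on a linearization, and Jia and Zheng [6] study analytic problems. The simplest proof of (1.2) known to us is the one in [1]. It splits $x$ into components in $\mathcal U$ and $\mathcal U^\perp$, solves for the normalized first component, and inserts a separate estimate of $\|p(\tau)\,x\|$.

We use the same comparison vector as [1], but split that vector along $x$ and $x^\perp$, so that there is nothing to solve for. This splitting is classical, for instance in the analysis of Rayleigh quotient iteration [7, Ch. 4], although we have not seen it used for (1.2). The proof in [1] is already short, so the saving is a modest one. However, the step that is removed is also the one that causes the denominator.

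Section 2 contains the complete proof. The next two sections are supplements on which it does not depend: Section 3 concerns sharpness, and Section 4 recovers the Jacobi–Davidson estimates of [1] from the same identity. Section 5 concludes.

## 2. The residual of the refined Ritz vector

The following result does not require $\lambda$ to be simple, $p(\tau)$ to be nonsingular, or $\varphi$ to be small.

**THEOREM 2.1.** *For every eigenpair $(\lambda,x)$, target $\tau$, and nonzero search space $\mathcal U$, a refined Ritz vector satisfies*
$$\|p(\tau)\,\widehat u\|\le\mu_1\,|\tau-\lambda|\cos\varphi+\|p(\tau)\|\sin\varphi,\qquad\varphi=\angle(\mathcal U,x). \tag{2.1}$$

*Proof.* Take a unit vector $u\in\mathcal U$ at angle $\varphi$ to $x$, and let $z=xx^*u$. Since $p(\lambda)\,z=0$,
$$p(\tau)\,u=\int_{[\lambda,\tau]}p'(t)\,z\,dt+p(\tau)\,(u-z). \tag{2.2}$$
As $\|z\|=\cos\varphi$ and $\|u-z\|=\sin\varphi$, the two terms have norm at most $\mu_1|\tau-\lambda|\cos\varphi$ and $\|p(\tau)\|\sin\varphi$. Now apply (1.1). □

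Because $\cos\varphi=\sqrt{1-\sin^2\varphi}\le1$, this proves (1.2) in full. The first term of (2.1) is $\cos^2\varphi$ times its counterpart in (1.2), and the second is $\cos\varphi$ times its counterpart. The proof involves no division, so it also covers $\varphi=0$ and $\varphi=\pi/2$, where one of the two components of $x$ used in [1] vanishes.

We can see where the earlier argument loses accuracy. For $0<\varphi<\pi/2$ and a suitable phase of $u$, the two proofs represent the same vector as
$$u=\frac{x-(\sin\varphi)\,e}{\cos\varphi}\qquad\text{and}\qquad u=(\cos\varphi)\,x+(\sin\varphi)\,f,$$
respectively, with unit vectors $e\perp\mathcal U$ and $f\perp x$. The two terms in the first representation partly cancel, which the triangle inequality ignores. Those in the second are orthogonal.

We remark that (2.2) holds for any matrix function that is analytic near $[\lambda,\tau]$, and hence so does the theorem. In particular, if the columns of $U$ are an orthonormal basis of $\mathcal U$, the choice $\tau=\lambda$ gives
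$$\sigma_{\min}(U^*p(\lambda)\,U)\le\|p(\lambda)\,\widehat u\|\le\|p(\lambda)\|\sin\varphi.$$
The corresponding estimate in [6, Th. 2.2] has $\tan\varphi$ in place of $\sin\varphi$.

## 3. Sharpness of the bound

If the target is accurate enough, the best bound in terms of $\mu_1|\tau-\lambda|$, $\|p(\tau)\|$, and $\varphi$ can be found exactly.

**PROPOSITION 3.1.** *Suppose that $p(\tau)\ne0$ and $\mu_1|\tau-\lambda|=\|p(\tau)\|\sin\alpha$, where $0\le\alpha\le\pi/2-\varphi$. Then*
$$\|p(\tau)\,\widehat u\|\le\|p(\tau)\|\sin(\alpha+\varphi). \tag{3.1}$$
*For all such $\alpha$ and $\varphi$, equality holds for a $2\times2$ standard eigenvalue problem.*

*Proof.* Scale $p$ so that $\|p(\tau)\|=1$, and take $u$ and $z$ as in the previous proof. Choose a unit vector $v$ with $v^*p(\tau)\,u=\|p(\tau)\,u\|$, and put $g=p(\tau)^*v$. Then $\|g\|\le1$ and
$$|g^*x|\le\|(p(\tau)-p(\lambda))\,x\|\le\mu_1|\tau-\lambda|=\sin\alpha.$$
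Write $|g^*x|=\sin\beta$ with $0\le\beta\le\alpha$. The component of $g$ orthogonal to $x$ has norm at most $\cos\beta$, so
$$\|p(\tau)\,u\|\le|g^*z|+|g^*(u-z)|\le\sin\beta\cos\varphi+\cos\beta\sin\varphi\le\sin(\alpha+\varphi).$$
Together with (1.1), this gives (3.1). For equality, take $p(t)=A-tI$, $\tau=0$, and
$$A=\begin{bmatrix}\sin\alpha&\cos\alpha\\0&0\end{bmatrix},\qquad \lambda=\sin\alpha,\qquad x=\begin{bmatrix}1\\0\end{bmatrix},\qquad \mathcal U=\operatorname{span}\begin{bmatrix}\cos\varphi\\ \sin\varphi\end{bmatrix}.$$
Here $\mu_1=\|p(\tau)\|=1$ and $\|p(\tau)\,\widehat u\|=\sin(\alpha+\varphi)$. □

In this range, (2.1) exceeds the optimal bound by $\|p(\tau)\|(1-\cos\alpha)\sin\varphi$, which is at most $\frac12\|p(\tau)\|\,\alpha^2\varphi$. For instance, with $\alpha=\varphi=\pi/6$ the residual norm in the example is about $0.866$. The bound (2.1) gives $0.933$, whereas (1.2) gives $1.155$, which is above the trivial bound $\|p(\tau)\|=1$.

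## 4. Subspace expansion

Hochstenbach and Sleijpen also give convergence rates for exact and inexact Jacobi–Davidson corrections [1, Props. 6.2 and 6.3]; see [8, 9] for related analyses. We derive both rates from (2.2), without claiming that they are new. Like the proofs in [1], our estimate concerns the corrected vector, and not a vector extracted afterwards from a larger search space.

Assume that $n\ge2$, that $\ker p(\lambda)=\operatorname{span}(x)$, and that for a left eigenvector $y$
$$y^*p'(\lambda)\,x\ne0,\qquad x^*p'(\lambda)\,x\ne0. \tag{4.1}$$
Let $(\theta,u)$ satisfy $\|u\|=1$ and $r:=p(\theta)\,u\perp u$. Set
$$P=I-\frac{p'(\theta)\,uu^*}{u^*p'(\theta)\,u},\qquad K=P\,p(\theta).$$
A correction with relative tolerance $\eta\in[0,1)$ is a vector $s$ with
$$s\perp u,\qquad\|Ks+r\|\le\eta\,\|r\|. \tag{4.2}$$
The corrected vector is $u_+=(u+s)/\|u+s\|$.

Let $K_0$ be the value of $K$ at $(\lambda,x)$. Its kernel is $\operatorname{span}(x)$, by the following argument from [1]. If $K_0w=0$, then $p(\lambda)\,w=\gamma\,p'(\lambda)\,x$ for some $\gamma$, and multiplication by $y^*$ gives $\gamma=0$. Hence the smallest singular value $\sigma$ of $K_0$ on $x^\perp$ is positive. With $\kappa=\|K_0\|/\sigma$, every unit vector $w$ satisfies
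$$\sigma\sin\angle(w,x)\le\|K_0w\|\le\kappa\,\sigma\sin\angle(w,x). \tag{4.3}$$
Measuring the error by $\|K_0w\|$ is an idea borrowed from the theory of inexact Newton methods [10].

**PROPOSITION 4.1.** *Under these assumptions there are $\delta,C>0$, depending only on $p$ and $\lambda$, with the following property. If $|\theta-\lambda|<\delta$ and $\varepsilon:=\sin\angle(u,x)<\delta$, then (4.2) is solvable, and every solution gives*
$$\|K_0u_+\|\le\eta\,\|K_0u\|+C\varepsilon^2,\qquad \sin\angle(u_+,x)\le\eta\,\kappa\,\varepsilon+C\varepsilon^2. \tag{4.4}$$

*Proof.* Multiply $u$ and $s$ by a common unimodular scalar so that $x^*u\ge0$. Then $\|u-x\|\le\sqrt2\,\varepsilon$. By (4.1), $P$ is well defined and bounded for small $\delta$.

Write $p(\theta)-p(\lambda)=(\theta-\lambda)D$ with $D=p'(\lambda)+\mathcal O(|\theta-\lambda|)$. The identity (2.2) holds for any $u$, with $z=xx^*u$. Taking $\tau=\theta$ and multiplying by $u^*$, we get
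$$0=(\theta-\lambda)\,u^*Dz+u^*p(\theta)(u-z).$$
Since $u^*Dz$ is close to $x^*p'(\lambda)\,x\neq0$, it follows that $\theta-\lambda=\mathcal O(\varepsilon)$. Therefore $K-K_0=\mathcal O(\varepsilon)$. Moreover, as $Pp'(\theta)\,u=0$,
$$(K-K_0)\,x=(\theta-\lambda)\,P\,(Dx-p'(\theta)\,u)=\mathcal O(\varepsilon^2).$$
Splitting a unit vector $w$ along $x$ and $x^\perp$ now shows that, for some constant $C_1$,
$$\|(K-K_0)\,w\|\le C_1\,\varepsilon\,(\varepsilon+\sin\angle(w,x)). \tag{4.5}$$

If $w\perp u$, then $\sin\angle(w,x)\ge\sqrt{1-\varepsilon^2}$, so (4.3) and (4.5) imply $Kw\ne0$ for small $\delta$. Thus $K:u^\perp\to u^\perp$ is invertible, and (4.2) is solvable.

Since $Ku=r$ and $\|u+s\|\ge1$, condition (4.2) implies $\|Ku_+\|\le\eta\,\|Ku\|$. Put $\varepsilon_+=\sin\angle(u_+,x)$. Applying (4.5) to $u_+$ and to $u$ yields
$$\sigma\,\varepsilon_+\le\|K_0u_+\|\le\eta\,\|K_0u\|+C_1\,\varepsilon\,(3\varepsilon+\varepsilon_+).$$
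For $C_1\delta\le\sigma/2$ this gives $\varepsilon_+=\mathcal O(\varepsilon)$. Substituting back proves the first inequality in (4.4), and the second follows from (4.3) after enlarging $C$. □

Suppose that the iteration $u\mapsto u_+$, with its values $\theta$, converges to the eigenpair. By (4.4), the convergence is at least quadratic for $\eta=0$, and at least linear in the angle for $\eta<\kappa^{-1}$. These are the rates in [1]. In the measure $\|K_0u\|$, it is at least linear for every fixed $\eta<1$.

## 5. Conclusions

The residual bound (1.2) follows from the identity (2.2) and the triangle inequality. Projecting onto the eigenvector removes the need to solve for the comparison vector and to divide by $\cos\varphi$, and it gives the stronger bound (2.1) under the same hypotheses. In the range covered by Proposition 3.1, this bound is optimal up to a third-order term.
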